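\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qv}{q_{\mathrm{v}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cat}{cat}

\begin{document}

\title{Three Turns or a Stall: Sharp Unwinding Bounds for Sign-Invariant Continuous and Sliding Mode Attitude Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common remedy for unwinding is to make the attitude controller sign-invariant, so that the quaternions $q$ and $-q$ produce the same torque. This paper determines what that remedy costs if the spacecraft must converge from every attitude at rest. The controllers may be time-varying, dynamic with a continuous initialization, and discontinuous in the sense of Filippov. Hybrid logic and finite escape times are excluded. It is shown that every convergent sign-invariant controller makes three full turns on some maneuver, up to an arbitrarily small tolerance. The least worst-case total rotation is exactly $6\pi$, whereas it is $2\pi$ without sign-invariance. For known inertia and three torques, an explicit sliding mode law attains $6\pi$ under bounded disturbances. If at most $k\le2$ turns are allowed, a sign-invariant controller must stall on a set of initial attitudes of dimension at least $2-k$, and this is also sharp. Finally, on a closed connected configuration manifold, convergence forces at least as many departures from the target as the Lusternik--Schnirelmann category. This count is attained, for small tolerances, when the plant is fully actuated and the category is at least two.
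\end{abstract}

\section{Introduction}

An attitude controller is expected to bring a spacecraft to its target from any initial attitude, and to do so without needless rotation. The topology of $SO(3)$ puts these demands in conflict. Continuous time-invariant feedback cannot make an attitude globally asymptotically stable \cite{koditschek,bhat}, and the obstruction persists for Filippov feedback \cite{mayhewteel}. Classical quaternion laws, such as the sliding mode law in \cite{lo}, may rotate the body through almost $2\pi$ although it starts next to the target. This is the unwinding phenomenon \cite{bhat}.

Many anti-unwinding designs treat the two quaternions of an attitude alike. In \cite{gomez}, the switching function is written in terms of the rotation matrix. In \cite{tiwari} and \cite{lopez}, it contains the sign of the initial and of the current scalar part $q_0$, respectively. Dong, Wu and Zhang \cite{dong} used the smooth factor $\sinh q_0$. They also pointed out that earlier claims of anti-unwinding lacked proofs, and they made the property precise as monotonicity of the rotation angle in both the reaching and the sliding phase. Their design is the starting point of this paper. Its convergence statement includes an initial error of exactly $\pi$, but there the switching function vanishes at rest, and an undisturbed spacecraft does not move. One would like to remove these stalled maneuvers by a better switching function, a time-varying gain or a dynamic parameter, at the cost of a little extra rotation.

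The known obstructions do not say what this cost is. Those in \cite{bhat,mayhewteel}, and their versions for time-varying \cite{bernuau} and dynamic \cite{belabbas} feedback, concern convergence together with stability. Convergence alone is possible. The stalled sets of particular smooth laws are computed in \cite{lee}, and the topology of the set on which stabilization fails is bounded in \cite{baryshnikov}. Lusternik--Schnirelmann theory has been used to count the rules of a discontinuous motion planner \cite{farbertc} and to detect homoclinic cycles of flows \cite{farberls}. Hybrid controllers avoid the obstruction by hysteresis \cite{mayhew}. To our knowledge, the amount of unwinding that a convergent controller without such logic must accept has not been determined.

This amount is found here for continuous and Filippov controllers, possibly time-varying and dynamic, that are initialized continuously and have no finite escape time. The contributions are as follows. First, a sign-invariant controller either stalls or makes three full turns, and one that makes at most $k\le 2$ turns stalls on a set of dimension at least $2-k$. Second, for a fully actuated body of known inertia, a family of quadratic switching functions attains all these bounds under bounded disturbances. Consequently, the least worst-case rotation of a convergent controller is $6\pi$ with sign-invariance and $2\pi$ without it. Thus the symmetry introduced to prevent unwinding triples it once convergence from every rest attitude is required. If the monotonicity of \cite{dong} is also imposed for initial errors up to $\alpha<\pi$, the value $6\pi$ becomes $6\pi+\alpha$. Third, the number three is identified as the category of $SO(3)$. A corresponding lower bound holds on every closed connected manifold, and it is attained for fully actuated plants and small tolerances when the category is at least two.

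The problem is formulated in Section II. Section III proves the lower bounds, and Section IV designs controllers that attain them. Section V treats general configuration spaces, and Section VI gives a closed-form example.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\Sp^n$ is the unit sphere of $\R^{n+1}$. The matrix $x^\times$ represents the cross product with $x$. The function $\sgn$ acts componentwise, and $\sgn 0=[-1,1]$ in a control law. The $\nu$-dimensional Hausdorff measure is denoted by $\mathcal H^\nu$, so that $\mathcal H^0$ counts points.

\section{Problem Formulation for a Rigid Spacecraft}

\subsection{Attitude Error Kinematics and Dynamics}

Let $q=[q_0\ \qv^\T]^\T\in\Sp^3$, with $\qv=[q_1\ q_2\ q_3]^\T$, be the error quaternion relative to a fixed target. The motion obeys
\begin{equation}\label{plant}
\dot q=\tfrac12E(q)\omega,\qquad J\dot\omega=-\omega^\times J\omega+u+d,
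\end{equation}
where $\omega$ is the angular velocity, $u$ is the control torque, $d$ is a disturbance, and
\[
E(q)=\begin{bmatrix}-\qv^\T\\ q_0I_3+\qv^\times\end{bmatrix}.
\]
The inertia $J$ is symmetric and positive definite, with extreme eigenvalues $J_{\min}$ and $J_{\max}$. The map $E$ is linear, and for $y\in\R^4$ and $q\in\Sp^3$,
\begin{equation}\label{E}
E(y)^\T E(y)=\|y\|^2I_3,\quad E(q)E(q)^\T=I_4-qq^\T .
\end{equation}

The target is represented by $\pm\one$, where $\one=[1\ 0\ 0\ 0]^\T$. We use the metric $\delta(p,q)=2\arccos(p^\T q)$ on $\Sp^3$, in which $q(t)$ has speed $\|\omega(t)\|$. The attitude error and the total rotation are
\[
\theta=2\arccos|q_0|\in[0,\pi],\qquad \Theta=\int_0^\infty\|\omega(t)\|\,dt .
\]
Note that $\theta$ is the $\delta$-distance from $q$ to $\{\pm\one\}$.

\subsection{Admissible Controllers}

Consider controllers with state $z\in\R^{n_z}$, $n_z\ge0$, of the form
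\begin{equation}\label{ctrl}
(u,\dot z)\in C(t,q,\omega,z),\qquad z(0)=\zeta(q(0)).
\end{equation}
A \emph{maneuver} is a maximal, locally absolutely continuous solution of \eqref{plant} and \eqref{ctrl} with $\omega(0)=0$ and $d=0$. Several maneuvers may start from the same attitude.

\begin{definition}\label{adm}
The controller is \emph{admissible} if $C$ is upper semicontinuous with nonempty compact convex values, $\zeta$ is continuous, and every maneuver is defined on $[0,\infty)$. It is \emph{convergent} if $\theta(t)\to0$ on every maneuver.
\end{definition}

The condition on $C$ holds for every continuous law. It also holds for the Filippov or Krasovskii regularization, taken in all arguments, of every locally bounded measurable law \cite{filippov}. It therefore covers the usual model of sliding mode control.

\begin{definition}
The controller is \emph{sign-invariant} if there is a symmetric orthogonal matrix $S$ such that $\zeta(-q)=S\zeta(q)$ and
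\[
(u,w)\in C(t,q,\omega,z)\iff(u,Sw)\in C(t,-q,\omega,Sz).
\]
\end{definition}

Every controller that uses the attitude only through the rotation matrix is sign-invariant, with $S=I$. This includes the law of \cite{dong}. The matrix $S$ allows states that change sign with $q$, such as a stored copy of $q_0(0)$.

\subsection{Unwinding Phenomenon}

Fix a pointing tolerance $\varepsilon\in(0,\pi/2]$. The set $\{\theta<\varepsilon\}$ consists of the two caps
\[
B_\pm=\{q\in\Sp^3:\ \pm q_0>\cos(\varepsilon/2)\}.
\]

\begin{definition}
A solution \emph{stalls} if it never enters $B_+\cup B_-$. It \emph{makes $n$ turns} if there are times $t_0<\dots<t_n$ at which $q$ lies alternately in the two caps. The \emph{stall set} $\Sigma$ is the set of initial quaternions of stalled maneuvers.
\end{definition}

In one turn, the spacecraft leaves the tolerance zone, passes through the largest possible error $\theta=\pi$, and comes back. This takes a rotation of at least $2\pi-2\varepsilon$. A solution makes at most $k$ turns if it does not make $k+1$ turns.

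\subsection{Control Objective}

The first objective is to make the stall set as small as possible for a given number of turns. The second is to minimize, among convergent controllers, the \emph{worst-case rotation}
\[
W=\sup\{\Theta:\ \text{all maneuvers}\}.
\]

\section{Unavoidable Unwinding}

Two lemmas are needed. The first replaces a discontinuous closed loop by continuous families of paths.

\begin{lemma}\label{approx}
For an admissible controller, there are continuous maps $Q_j:\Sp^3\times[0,\infty)\to\Sp^3$, $j\ge1$, with $Q_j(p,0)=p$ and the following properties.

(i) If $j_n\to\infty$ and $p_n\in\Sp^3$, then a subsequence of $Q_{j_n}(p_n,\cdot)$ converges locally uniformly to the quaternion of a maneuver. The same holds for the quaternions of any sequence of maneuvers.

(ii) If the controller is sign-invariant, then $Q_j(-p,t)=-Q_j(p,t)$.
\end{lemma}

\begin{proof}
Write $x=(q,\omega,z)$. Take a smooth locally finite partition of unity $\{\psi_i\}$ on the $(t,x)$-space whose supports have diameter less than $1/j$. Choose $w_i$ in the value of $C$ at some point of the support of $\psi_i$. Then $w^j=\sum_i\psi_iw_i$ is smooth, and $w^j(t,x)$ lies in the convex hull of the values of $C$ within distance $1/j$ of $(t,x)$. In the sign-invariant case, average $w^j$ with its image under the symmetry. The last property is kept, because the symmetry is an isometry.

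Close the loop with $(u,\dot z)=w^j$. Multiply the vector field by a smooth cutoff function of $\|(\omega,z)\|$ that equals $1$ up to $j$ and vanishes beyond $j+1$. The solution from $(p,0,\zeta(p))$ exists for all $t\ge0$ and is continuous in $(p,t)$. Let $Q_j(p,t)$ be its quaternion. Uniqueness of solutions gives (ii).

For (i), let $T_n(b)\in(0,\infty]$ be the first time at which $\|(\omega,z)\|$ reaches the integer $b>\max\|\zeta\|$ on the $n$th solution. Pass to a subsequence such that $T_n(b)\to T(b)$ for every $b$, and put $T^*=\sup_bT(b)$. Since $C$ is bounded on bounded sets, $T^*>0$, and the solutions are uniformly Lipschitz on compact subintervals of $[0,T^*)$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly there.

The closed loop is an upper semicontinuous inclusion with compact convex values, since the plant is affine in $u$. For such inclusions, a uniform limit of approximate solutions of the above kind is a solution \cite[\S7]{filippov}. Suppose that $T^*<\infty$. The local bound on the speed gives $T(b)<T(b+1)\le T^*$. Hence the limit satisfies $\|(\omega,z)\|=b$ at time $T(b)$ for every $b$, and it escapes in finite time. This contradicts admissibility, so $T^*=\infty$. The same argument applies to a sequence of maneuvers.
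\end{proof}

The second lemma is the classical link between vanishing moments and sign changes.

\begin{lemma}\label{moments}
Let $h:[0,\infty)\to\R$ be bounded, continuous and not identically zero. If $\int_0^\infty t^ie^{-t}h(t)\,dt=0$ for $i=0,\dots,k$, then $h$ takes nonzero values of alternating sign at some times $t_0<\dots<t_{k+1}$.
\end{lemma}

\begin{proof}
Otherwise a longest alternating sequence has $n+1\le k+1$ terms. Then $n$ points divide $[0,\infty)$ into intervals on which $h$ is alternately nonnegative and nonpositive. A polynomial $P$ of degree $n$ with these roots and a suitable sign satisfies $Ph\ge0$ and $Ph\not\equiv0$. This contradicts $\int_0^\infty e^{-t}Ph\,dt=0$.
\end{proof}

We combine these lemmas with the Borsuk--Ulam theorem, which states that every continuous odd map $\Sp^3\to\R^3$ has a zero \cite{matousek}. The use of antipodal symmetry to produce alternation or vanishing moments goes back to \cite{fan,hobby}.

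\begin{theorem}\label{lower}
Consider an admissible controller and any $\varepsilon\in(0,\pi/2]$.

(i) If the controller is sign-invariant, then some maneuver stalls or some maneuver makes three turns.

(ii) If it is sign-invariant and every maneuver makes at most $k$ turns, where $k\in\{0,1,2\}$, then $\mathcal H^{2-k}(\Sigma)>0$.

(iii) Without sign-invariance, some maneuver stalls or some maneuver makes one turn.
\end{theorem}

\begin{proof}
Define the continuous odd function
\[
g(q)=\max\{q_0-\cos\tfrac\varepsilon2,0\}-\max\{-q_0-\cos\tfrac\varepsilon2,0\}.
\]
It is positive on $B_+$, negative on $B_-$, and zero elsewhere. For a path $q(\cdot)$, put
\begin{equation}\label{mu}
\mu_i[q]=\int_0^\infty t^ie^{-t}g(q(t))\,dt .
\end{equation}
By dominated convergence, $\mu_i$ is continuous under locally uniform convergence of paths.

We first prove (ii). Let $\nu=2-k$, and let $L:\R^4\to\R^\nu$ be any linear map. By Lemma \ref{approx}, the map
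\[
p\mapsto\big(\mu_0[Q_j(p,\cdot)],\dots,\mu_k[Q_j(p,\cdot)],\,Lp\big)\in\R^3
\]
is continuous and odd. It therefore has a zero $p_j$. Letting $j\to\infty$ along a subsequence gives a maneuver with
\[
\mu_0[q]=\dots=\mu_k[q]=0,\qquad Lq(0)=0 .
\]
This maneuver does not make $k+1$ turns. By Lemma \ref{moments}, $g(q(t))\equiv0$, so it stalls. Thus
\begin{equation}\label{meets}
\Sigma\cap\ker L\ne\emptyset\quad\text{for every linear }L:\R^4\to\R^\nu .
\end{equation}
For $k=2$, this says that $\Sigma\neq\emptyset$, which proves (ii) in that case and also proves (i).

Now let $\nu\ge1$, and suppose that $\mathcal H^\nu(\Sigma)=0$. The set $\Sigma$ is symmetric, and it is compact by Lemma \ref{approx}(i). A compact symmetric $\mathcal H^\nu$-null subset of $\Sp^n$, with $n\ge\nu$, misses some pair $\pm a$. Orthogonal projection onto $a^\perp$, followed by normalization, is Lipschitz on that subset. Its image is therefore a compact symmetric $\mathcal H^\nu$-null subset of $\Sp^{n-1}$. Apply this step for $n=3,\dots,\nu$. The product of the projections is a linear map $\R^4\to\R^\nu$ with no zero on $\Sigma$. This contradicts \eqref{meets} and proves (ii).

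For (iii), suppose that no maneuver stalls or makes a turn. Then $\mu_0\ne0$ on every maneuver. Moreover, $\mu_0>0$ if $q(0)=\one$, and $\mu_0<0$ if $q(0)=-\one$. By Lemma \ref{approx}(i),
\[
\mu_0[Q_j(\one,\cdot)]>0>\mu_0[Q_j(-\one,\cdot)]
\]
for all large $j$. Since $\Sp^3$ is connected, $\mu_0[Q_j(p_j,\cdot)]=0$ for some $p_j$. A limit of these paths is a maneuver with $\mu_0=0$, which is a contradiction.
\end{proof}

\begin{remark}
Consider a convergent, admissible, sign-invariant controller. Its three turns are not confined to an initial transient. Integrating over $[T,\infty)$ in \eqref{mu} shows that, for every $T$, some maneuver makes three turns after time $T$. If each initial attitude has a unique maneuver, then Lemma \ref{approx}(i) gives continuous dependence. The initial attitudes that produce three turns then form a nonempty open set, and so have positive volume.
\end{remark}

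\section{Controller Design}

In this section, every bound of Theorem \ref{lower} is attained by a memoryless, time-invariant sliding mode law. As in \cite{dong}, the sliding phase is analyzed first and the reaching phase afterwards.

\subsection{Switching Surface}

For $k\in\{0,1,2,3\}$, let $A_k\in\R^{4\times4}$ have as its upper left block the Jordan block of size $k+1$, with ones on the diagonal and on the superdiagonal. Let all its other entries be zero. For $\lambda>0$, consider the switching function
\begin{equation}\label{s}
s=\omega+\lambda\sigma(q),
\end{equation}
where $\sigma$ is one of the maps
\begin{equation}\label{sigma}
\sigma_k(q)=-E(q)^\T A_kq .
\end{equation}
These maps are quadratic, and hence even in $q$. The two extreme cases are
\[
\sigma_0=q_0\qv,\qquad
\sigma_3=\begin{bmatrix}q_1^2-q_0q_2-q_3^2\\ q_1q_2+q_2q_3-q_0q_3\\ 2q_1q_3-q_2^2\end{bmatrix}.
\]
Up to a constant factor, $\sigma_0$ is the choice of \cite{gomez}. It is also that of \cite{dong} with $q_0$ in place of $\sinh q_0$.

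By \eqref{E}, $\sigma_k(q)=0$ exactly when $q$ is an eigenvector of $A_k$. The zero set of $\sigma_k$ is thus $\{\pm\one\}\cup Z_k$, where
\[
Z_k=\{q\in\Sp^3:\ q_0=\dots=q_k=0\}.
\]
For $k\le2$, this is a sphere of dimension $2-k$ on which $\theta=\pi$. The set $Z_3$ is empty.

The sliding motion will be a linear flow projected onto the sphere. The limit behavior of such flows is classical \cite{colonius}. What matters here is the number of turns and the length of their orbits.

\begin{theorem}\label{sliding}
Let $\sigma=\sigma_k$, and consider a motion with $s=0$ for all $t\ge0$ and $q(0)\notin Z_k$.

(i) The quaternion tends to $\one$ or $-\one$, the velocity tends to zero, and $q_0(t)$ has at most $k$ zeros.

(ii) If $k=3$, then $\Theta\le6\pi-\theta(0)$.
\end{theorem}

\begin{proof}
By \eqref{plant}, \eqref{E} and \eqref{sigma},
\[
\dot q=\tfrac\lambda2(I_4-qq^\T)A_kq .
\]
The solution is $q=x/\|x\|$, where $x=e^{\tau A_k}q(0)$ and $\tau=\lambda t/2$. Put
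\begin{equation}\label{P}
P(\tau)=\sum_{i=0}^kq_i(0)\frac{\tau^i}{i!}.
\end{equation}
This polynomial is nonzero, because $q(0)\notin Z_k$. We have $x_i=e^\tau P^{(i)}(\tau)$ for $i\le k$, and $x_i=q_i(0)$ for $i>k$. Hence $q_0$ vanishes only at roots of $P$, and $x_i/x_0\to0$ for $i\ge1$. This gives $q\to\pm\one$ and $\omega=-\lambda\sigma_k(q)\to0$, which proves (i).

For $k=3$, extend the motion to all $t\in\R$. Crofton's formula \cite{santalo} states that the Euclidean length of a $C^1$ curve $q(\cdot)$ in $\Sp^3$ is $\pi$ times the mean number of zeros of $a^\T q(\cdot)$, where $a$ is uniformly distributed on $\Sp^3$. Here $e^{-\tau}a^\T x$ is a polynomial of degree at most three, and it is nonzero for almost every $a$. The length is therefore at most $3\pi$. Since $\|\omega\|=2\|\dot q\|$,
\[
\int_{-\infty}^{\infty}\|\omega\|\,dt\le6\pi .
\]
Also, $P^{(i)}/P\to0$ as $\tau\to-\infty$ for $i\geq1$, so $\theta\to0$ in backward time. The integral over $(-\infty,0]$ is thus at least $\theta(0)$, and (ii) follows.
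\end{proof}

\subsection{Sliding Mode Attitude Maneuver Control Law}

The torque is the sum of the equivalent control and a relay term,
\begin{equation}\label{law}
u=\omega^\times J\omega-\lambda J\dot\sigma-\gamma\sgn s,
\end{equation}
where $\dot\sigma=\frac12\frac{\partial\sigma}{\partial q}E(q)\omega$. For $\sigma=\sigma_k$, this law is sign-invariant. We also use \eqref{law} with the classical choice $\sigma=\qv$ \cite{lo}, which is not.

Let $d$ be measurable with $\|d(t)\|\le\bar d$, and put $\kappa=\sqrt{J_{\max}/J_{\min}}$. The gain is chosen so that
\begin{equation}\label{gain}
\gamma\ge\bar d+4(2\kappa+3)\lambda^2J_{\max}.
\end{equation}
Any $\gamma>\bar d$ satisfies this condition if $\lambda$ is small enough.

\subsection{Convergence Analysis}

It remains to show that the reaching phase does not spoil the bounds of the sliding phase.

\begin{theorem}\label{closed}
Under \eqref{gain}, the law \eqref{law} with $\sigma=\sigma_k$ or $\sigma=\qv$ is admissible. For every disturbance with $\|d\|\le\bar d$, every solution with $\omega(0)=0$ has the following properties.

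(i) Let $\sigma=\sigma_k$. If $q(0)\in Z_k\cup\{\pm\one\}$, the spacecraft stays at rest. If $q(0)\notin Z_k$, then $q\to\pm\one$, $\omega\to0$, and at most $k$ turns are made.

(ii) If $\sigma=\sigma_3$, then $\Theta\le6\pi$.

(iii) If $\sigma=\qv$, then $q\to\pm\one$, $\omega\to0$, at most one turn is made, and $\Theta\le2\pi$.
\end{theorem}

\begin{proof}
Substituting \eqref{law} into \eqref{plant} gives $J\dot s\in-\gamma\sgn s+d$. Let $V=(s^\T Js)^{1/2}$. Almost everywhere on $\{s\ne0\}$,
\[
\dot V\le-\frac{(\gamma-\bar d)\|s\|}{V}\le-\frac{\gamma-\bar d}{\sqrt{J_{\max}}}.
\]
Hence $\|s(t)\|\le\kappa\|s(0)\|$, so solutions are bounded and the law is admissible. Moreover, $s$ vanishes from some time $t_r\le J_{\max}\|s(0)\|/(\gamma-\bar d)$ onward. Since $\|A_k\|\le2$, we have $\|\sigma\|\le2$ and $\|s(0)\|\le2\lambda$. By \eqref{gain},
\begin{equation}\label{tr}
2\lambda t_r\le\frac1{2\kappa+3}.
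\end{equation}

Let $D$ be the $\delta$-distance from $q(0)$ to the zero set of $\sigma$. This set contains $\pm\one$, so $D\le\theta(0)\le\pi$. Let $\ell=\int_0^{t_r}\|\omega\|\,dt$. Along any path, \eqref{E} gives
\[
\|\dot\sigma_k\|\le2\|A_k\|\|\dot q\|\le2\|\omega\|,
\]
and also $\|\dot q_{\mathrm v}\|\le2\|\omega\|$. Thus $\sigma$ is $2$-Lipschitz for $\delta$. It follows that $\|s(0)\|\le2\lambda D$ and that, on $[0,t_r]$,
\[
\|\omega\|\le\|s\|+\lambda\|\sigma\|\le2\lambda\kappa D+2\lambda(D+\ell).
\]
Integrating and using \eqref{tr} yields $(2\kappa+3)\ell\le(\kappa+1)D+\ell$, that is,
\begin{equation}\label{half}
\ell\le D/2 .
\end{equation}

(i) If $D=0$, then $s\equiv0$ and $q(0)$ is an equilibrium of the sliding motion. If $D>0$, then \eqref{half} gives $q(t_r)\notin Z_k$, and convergence follows from Theorem \ref{sliding}.

Every turn contains a zero of $q_0$. If a cap is visited during $[0,t_r]$, then $\theta<\varepsilon+\ell\le\pi$ on that whole interval, and $q_0$ has no zero there. Otherwise every turn begins after $t_r$. In both cases, the zeros that belong to turns lie in the sliding phase, where there are at most $k$ of them.

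(ii) By Theorem \ref{sliding}(ii) and \eqref{half},
\[
\Theta\le\ell+6\pi-\theta(t_r)\le6\pi+2\ell-\theta(0)\le6\pi .
\]

(iii) In the sliding phase, $\omega=-\lambda\qv$. The quaternion either stays at $-\one$ or moves to $\one$ along a shortest arc. Thus $q_0$ has at most one zero in that phase, and the turns are counted as in (i). The rotation after $t_r$ is at most $2\pi-\delta(q(t_r),-\one)$. Since $\delta(q(t_r),-\one)\ge D-\ell\ge\ell$, we obtain $\Theta\le2\pi$.
\end{proof}

The law with $\sigma_k$ makes at most $k$ turns, and its stall set is exactly $Z_k$. Together with Theorem \ref{lower}, this settles the first objective. When zero, one, two or three turns are allowed, a stall set of least dimension for a sign-invariant controller is a surface, a curve, a single attitude or the empty set, respectively.

\subsection{Least Worst-Case Rotation}

Call a controller \emph{$\alpha$-monotone} if $\theta(t)$ is nonincreasing on every maneuver with $\theta(0)\le\alpha$. The anti-unwinding criterion of \cite{dong} corresponds to $\alpha=\pi$.

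\begin{theorem}\label{price}
Among convergent admissible controllers for \eqref{plant}, the minimum of $W$ is

(i) $2\pi$ over all controllers;

(ii) $6\pi$ over the sign-invariant controllers;

(iii) $6\pi+\alpha$ over the sign-invariant $\alpha$-monotone controllers, for each $\alpha\in[0,\pi)$.

\noindent No convergent admissible controller is $\pi$-monotone.
\end{theorem}

\begin{proof}
A convergent controller has no stalled maneuver for any $\varepsilon$. By Theorem \ref{lower}, $W\ge2\pi-2\varepsilon$ in general, and $W\ge6\pi-6\varepsilon$ under sign-invariance. Letting $\varepsilon\to0$ and using Theorem \ref{closed} proves (i) and (ii). During a turn, $\theta$ rises from below $\varepsilon$ to $\pi$. Hence Theorem \ref{lower}(iii) also proves the last assertion.

For the same reason, a three-turn maneuver of an $\alpha$-monotone controller has $\theta(0)>\alpha$. It rotates by at least $\alpha-\varepsilon$ before its first turn begins. Therefore $W\ge6\pi+\alpha-7\varepsilon$ for every $\varepsilon$, which is the lower bound in (iii).

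To attain it, put
\[
\varphi(\theta)=\min\Big\{\theta,\ \alpha\,\frac{\pi-\theta}{\pi-\alpha}\Big\},\qquad
\zeta(q)=\varphi(\theta)\frac{q_0\qv}{\|q_0\qv\|},
\]
with $\zeta=0$ where $q_0\qv=0$. The map $\zeta$ is even, and it is continuous because $\varphi(0)=\varphi(\pi)=0$. Let $\dot z=0$ and $b(t)=6t(1-t)$. For $t<1$, apply
\begin{equation}\label{first}
u=\omega^\times J\omega-\dot bJz-\gamma\sgn(\omega+bz).
\end{equation}
For $t>1$, apply \eqref{law} with $\sigma_3$ and \eqref{gain}. At $t=1$, take the convex hull of the two sets of values. This controller is admissible and sign-invariant.

The Lyapunov argument of Theorem \ref{closed} gives $\omega=-bz$ on $[0,1]$. The body therefore rotates monotonically toward the target about its Euler axis, through the angle $\varphi(\theta(0))\le\alpha$, and it is at rest at $t=1$. If $\theta(0)\le\alpha$, it is then at the target and stays there. In all cases, Theorem \ref{closed} gives convergence and $\Theta\le\alpha+6\pi$.
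\end{proof}

\begin{remark}
The regularity in Definition \ref{adm} is essential. Suppose that a supervisor stores the shortest rotation vector in $z$, breaks ties at $\theta=\pi$ arbitrarily, applies \eqref{first}, and then holds the attitude. It achieves $W=\pi$, but its initialization is discontinuous. Hysteresis \cite{mayhew} and sample-and-hold sign decisions are likewise outside the class. Theorem \ref{price} thus measures what such a discrete decision is worth. A memoryless factor $\sgn q_0$ belongs to the class through its regularization. Its stall at $\theta=\pi$ has a physical meaning, since arbitrarily small measurement noise can hold such a loop near that set \cite{mayhew}.
\end{remark}

\section{General Configuration Spaces}

Let $M$ be a closed connected Riemannian manifold of dimension $m\ge1$, where closed means compact and without boundary. Consider the mechanical system
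\begin{equation}\label{mech}
\nabla_{\dot y}\dot y=f(y,\dot y)+G(y)u,\qquad y\in M,
\end{equation}
with smooth $f$ and $G$. It is \emph{fully actuated} if $G(y)$ maps onto $T_yM$ for every $y$. Fix a target $o\in M$, and let $\rho$ be the distance to $o$. Maneuvers, admissibility and convergence are defined as before, with $(y,\dot y,\rho)$ in place of $(q,\omega,\theta)$. Lemma \ref{approx}(i) holds on $M$ with the same proof.

Let $0<\varepsilon<r$, where $r$ is at most the injectivity radius at $o$. A path has \emph{$n$ relapses} if there are times $t_0<s_1<t_1<\dots<s_n<t_n$ such that $\rho\le\varepsilon$ at every $t_i$ and $\rho\ge r$ at every $s_i$. The Lusternik--Schnirelmann category $\cat M$ is the least $c$ such that $M$ is covered by $c+1$ open sets, each contractible within $M$. One has $1\le\cat M\le m$ \cite{cornea}.

\begin{theorem}\label{category}
Let $c=\cat M$.

(i) If every maneuver of an admissible controller for \eqref{mech} enters $\{\rho<\varepsilon\}$, then some maneuver has $c$ relapses.

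(ii) If \eqref{mech} is fully actuated and $c\ge2$, then there is a convergent admissible controller such that, for all sufficiently small $\varepsilon$, no maneuver has $c+1$ relapses.
\end{theorem}

\begin{proof}
(i) There is a $T$ such that, for all large $j$, every path $Q_j(p,\cdot)$ enters $\{\rho<\varepsilon\}$ during $[0,T]$. Otherwise Lemma \ref{approx}(i) would give a maneuver that never enters this set. Fix such a $j$ and a number $b\in(\varepsilon,r)$, and write $\rho_p(t)=\rho(Q_j(p,t))$.

An \emph{$n$-chain} is a sequence $t_0\le s_1\le t_1\le\dots\le s_n\le t_n$ in $[0,T]$. Its \emph{margin} at $p$ is the least of the numbers
\[
\varepsilon-\rho_p(t_i),\qquad\rho_p(s_i)-b,\qquad r-b .
\]
Let $a_n(p)$ be the positive part of the largest margin of an $n$-chain. These functions are continuous, $a_0>0$, and $a_0\ge a_1\ge\cdots$. Suppose that $a_c\equiv0$. Then the $c$ open sets
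\[
U_n=\{a_n>a_{n+1}\},\qquad n=0,\dots,c-1,
\]
cover $M$. We show that each of them is contractible within $M$.

For $p\in U_n$, let $I(p)$ be the set of first times of the $n$-chains whose margin exceeds $a_{n+1}(p)$. This set is nonempty, and $\rho_p<\varepsilon$ on it. We claim that $\rho_p<r$ on its convex hull. If not, there are $t<s<t'$ with $t,t'\in I(p)$ and $\rho_p(s)\ge r$. Then
\[
\rho_p(s)-b\ge r-b\ge a_n(p)>a_{n+1}(p).
\]
Placing $t,s$ in front of the chain that starts at $t'$ gives an $(n+1)$-chain with margin greater than $a_{n+1}(p)$. This is impossible, and the claim follows.

Each $t\in I(p)$ also belongs to $I(p')$ for all $p'$ near $p$. A partition of unity therefore gives a continuous function $\tau:U_n\to[0,T]$ with $\tau(p)$ in the convex hull of $I(p)$. The homotopy $Q_j(p,\xi\tau(p))$, $0\le\xi\le1$, moves $U_n$ into the contractible ball $\{\rho<r\}$. Hence $\cat M\le c-1$, which is a contradiction.

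Thus some $p_j$ has a $c$-chain of positive margin. Let $j\to\infty$ and $b\to r$, and pass to a subsequence along which the paths and the chains converge. The limit is a maneuver with $c$ relapses.

(ii) We first build a family of paths that all hit $o$, each on at most $c+1$ occasions. We then stop each path at its first hit.

\emph{Step 1.} Shrink a cover that realizes $\cat M$ to an open cover $V_0,\dots,V_c$ whose closures lie in the original sets. Cutting off the $i$th contraction gives a homotopy of $M$ from the identity to a map that sends $\overline V_i$ to $o$. Run these homotopies forward and backward in succession, and smooth the result. This gives a smooth map $H:M\times\R\to M$ with
\begin{equation}\label{H}
H(p,0)=p,\qquad H(\overline V_i,i+1)\subset\{\rho<r\}.
\end{equation}

For $l=1,2,3$, let $\Gamma_l$ be the set of $(p,t_1,\dots,t_l)$ with distinct $t_i$ and $H(p,t_i)=o$ for all $i$. The multijet transversality theorem states that the multijets of a generic smooth map are transverse to a given submanifold \cite[Ch.~II, Thm.~4.13]{gg}. The conditions defining $\Gamma_l$ have codimension $(l-1)m+lm$ on $l$-tuples of distinct points of $M\times\R$. After an arbitrarily small perturbation of $H$, each $\Gamma_l$ is therefore empty or a manifold of dimension $m+l-lm$. The perturbed map $H(\cdot,0)$ is a diffeomorphism close to the identity, and precomposing with its inverse restores \eqref{H}. Since $m\ge c\ge2$, the set $\Gamma_1$ is one-dimensional, $\Gamma_2$ is countable, and $\Gamma_3$ is empty. Let $K_l$ be the projection of $\Gamma_l$ to $M$.

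\emph{Step 2.} Take a smooth partition of unity $\{\phi_i\}$ subordinate to $\{V_i\}$ and constants $|\beta_i|<1/(2c+2)$. Put
\[
F_i=\{p:\ \phi_i(p)+\beta_i=\max_j(\phi_j(p)+\beta_j)\}.
\]
These closed sets cover $M$. Since $\max_j\phi_j\ge1/(c+1)$, we have $\phi_i>0$ on $F_i$, so $F_i\subset V_i$.

For distinct $i,j,n$, the image of $K_1$ under $(\phi_i-\phi_j,\phi_i-\phi_n)$ has measure zero in $\R^2$. The image of $K_2$ under $\phi_i-\phi_j$ is countable. We can thus choose the constants so that no point of $K_1$ lies in three of the $F_i$, and no point of $K_2$ lies in two. Then, for every $p$,
\begin{equation}\label{count}
\#\{t:H(p,t)=o\}+\#\{i:p\in F_i\}\le c+1 .
\end{equation}
Indeed, the left side is at most $3$ on $K_1$, and its first term vanishes elsewhere.

\emph{Step 3.} Choose smooth functions $\chi_i:M\to[0,1]$, supported in $V_i$ and equal to $1$ exactly on $F_i$. Follow $H(p,t)$ for $0\le t\le c+1$, and pause at each time $i+1$. During the pause, move the point $y=H(p,i+1)$ radially to
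\[
\exp_o\big((1-\chi_i(p))\exp_o^{-1}y\big)
\]
and back, leaving it fixed if $\chi_i(p)=0$. With a time parametrization that is flat at the junctions, this defines a smooth map $Y:M\times[0,1]\to M$ with $Y(p,0)=p$.

The $i$th pause hits $o$ exactly when $p\in F_i$ or $y=o$. Hence every path $Y(p,\cdot)$ hits $o$. By \eqref{count}, its hitting times lie in at most $c+1$ intervals, on each of which $\rho<r$. No path can therefore have $c+2$ hits separated by times with $\rho\ge r$. By compactness of $M$ and $[0,1]$, no path has $c+1$ relapses when $\varepsilon$ is small enough.

\emph{Step 4.} Let $h:M\to[0,1]$ be smooth and vanish only at $o$. Solve
\[
\dot\tau=(1-e^{-t})\,h(Y(p,\tau)),\qquad\tau(0)=0 .
\]
The solution is nondecreasing and tends to the first time at which $Y(p,\cdot)$ hits $o$. Thus $y(t)=Y(p,\tau(t))$ starts at rest at $p$, tends to $o$, and has no more relapses than $Y(p,\cdot)$. By full actuation, it is the response of \eqref{mech} to an input $u(t,p)$ that is continuous in $(t,p)$. Embed $M$ in $\R^{n_z}$, store $z\equiv p$, and extend $u$ continuously to all $z$. This controller is admissible, and its maneuvers are exactly the curves $y(\cdot)$.
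\end{proof}

Since $\cat SO(3)=3$, Theorem \ref{category} explains the number in Theorem \ref{lower}(i). The categories of $SO(3)^N$ and of the $n$-torus are $3N$ and $n$ \cite{cornea}. A convergent admissible controller therefore has a maneuver with $3N$ relapses for $N$ spacecraft, and one with $n$ relapses for an arm with $n$ unlimited revolute joints. The controller in part (ii) is a time-varying feedforward law. A memoryless feedback that attains the bound has been constructed here only for $SO(3)$.

\section{Example}

\subsection{Settings}

Take the spacecraft of \cite{dong}, for which
\[
J=\begin{bmatrix}20&0&0.9\\0&17&0\\0.9&0&15\end{bmatrix}\mathrm{kg\cdot m^2}
\]
and $\|d\|\le0.012\ \mathrm{N\cdot m}$. Then $J_{\max}\approx20.16$ and $\kappa\approx1.165$, so $\lambda=0.15$ and $\gamma=10$ satisfy \eqref{gain}. The values below come from the closed-form solution in Theorem \ref{sliding}, and no simulation is involved.

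\subsection{A Motion with Three Turns}

Let $\sigma=\sigma_3$, and start on the switching surface with $q(0)$ proportional to $[120000\ \ {-9200}\ \ 360\ \ {-6}]^\T$. The polynomial \eqref{P} is then a positive multiple of
\[
-(\tau-20)(\tau-60)(\tau-100),
\]
and $q$ is the normalization of $[P\ P'\ P''\ P''']^\T$. The attitude error is listed in Table \ref{tab}.

\begin{table}[h]
\caption{Attitude error along the sliding motion}\label{tab}
\centering
\begin{tabular}{c|ccccccc}
\hline
$\tau$&0&20&40&60&80&100&$\infty$\\ \hline
$\theta$ (deg)&8.8&180&2.0&180&2.0&180&0\\
sign of $q_0$&$+$&0&$-$&0&$+$&0&$-$\\ \hline
\end{tabular}
\end{table}

Adding the changes of $\theta$ gives $\Theta>1063^\circ$, while Theorem \ref{sliding}(ii) gives $\Theta<1072^\circ$. From the same attitude, the sliding motion with $\sigma_0$ rotates by only $8.8^\circ$, but that law stalls at every half-turn. The sliding motion with $\sigma=\qv$ rotates by $8.8^\circ$ or $351.2^\circ$, depending on the sign of $q(0)$.

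Under $\sigma_3$ the target is attractive but not Lyapunov stable, and this law is not proposed for flight. By Theorem \ref{price}, however, no convergent, admissible, sign-invariant controller has a smaller worst-case rotation.

\section{Conclusion}

The trade-off between stalling and unwinding has been determined for maneuvers from rest under admissible continuous and Filippov controllers. A sign-invariant controller that never makes a turn must stall on a set of dimension at least two, so the stalled half-turns of smooth anti-unwinding laws cannot be tuned away. Each permitted turn lowers this dimension by one, and three turns are needed to remove the stall set. The least worst-case rotation is then $6\pi$, compared with $2\pi$ for the classical quaternion law. A design that must both converge from every attitude and avoid unwinding has to leave this class, for example by making a discrete decision.

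\end{document}
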